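# Learning Stochastic Sequence Models Without a Horizon: Optimal Sample Complexity from Total Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hazard models, first-error verifiers and autoregressive generators all apply one rule repeatedly along a sequence. A deterministic rule of finite dimension can be learned from a number of trajectories that does not depend on their length. For a stochastic rule, covering arguments pay a logarithm of the length. We determine what replaces this factor. Suppose the rule belongs to a class of pseudo-dimension $d$, and let $K$ be the expected sum of the conditional variances of the bits it emits. We prove that
$$\Theta\!\left(\frac{d\log(2+K/\varepsilon)+\log(1/\delta)}{\varepsilon}\right)$$
trajectories are sufficient, and in the worst case necessary, to learn the law of the whole sequence to squared Hellinger error $\varepsilon$ with probability $1-\delta$. No bound on the horizon, the logits or the parameters is needed. When only the time of a first event is recorded, $K\le1$, so these problems are horizon-free. We also obtain a horizon-free bound under unknown dynamics.

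## I. INTRODUCTION

Many learning problems involve long trajectories in which little is left to chance. A machine runs for months and fails once. A long proof has one first mistake. A language model emits many tokens that are nearly forced by the preceding text. In each case a single rule is applied at every step, and the goal is to predict the outcome of the entire run. Small one-step errors can accumulate, which leads to the following question.

**Main Question (Q):** If the one-step rule is stochastic and belongs to a class of finite dimension, must the number of training trajectories grow with their length? If not, which quantity takes the place of the length?

**Running Example:** An annotator reads a reasoning trace of $T$ steps. At each step, the annotator raises a flag with a probability that depends on the text so far, and stops at the first flag. We see the trace and the position of that flag, if there is one. We want to predict the distribution of this position on a new trace.

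For deterministic rules the question has been settled. The first bounds contained a factor $\log T$ [1], [2], which was later removed [3], [4]. Those arguments need labels that some hypothesis fits exactly, so they do not cover an annotator who sometimes overlooks an error. For stochastic rules, likelihood methods are horizon-free on finite classes [5]. On infinite classes they use a cover whose resolution depends on $T$, and the logarithm returns.

We answer **Q** with matching upper and lower bounds. The relevant quantity is the total conditional variance $K$ of a trajectory. It is zero for a deterministic rule, at most one in the running example, and at most $T/4$ in general.

Our learner treats a stochastic rule as a deterministic rule with hidden random seeds. From the data alone, it builds a short list of guesses for those seeds. One guess is an exact sample of the hidden seeds on almost all training trajectories. The learner runs a deterministic method on every guess and selects among the outputs on fresh data.

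## II. RELATED WORK

### A. Deterministic Generators and Verifiers

Joshi et al. [1] bound the sample complexity of chain-of-thought learning in terms of $d\log T$, where $d$ is the VC dimension of the one-step class. Balcan et al. [2] obtain the same dependence for verifiers trained on first-error labels. Hanneke, Mehalel and Moran [3] remove the horizon through sample compression [6], at the price of a factor equal to the dual VC dimension. Li [4] obtains the optimal rate $(d+\log(1/\delta))/\varepsilon$, building on algebraic bounds for multiclass learning [7], [8].

Our Proposition 1 is a version of this deterministic result, and we claim no novelty for it. Our contribution is a reduction from stochastic to deterministic rules that has optimal cost. The 2026 preprints [3], [4], [7], [8] are cited from memory. We prove everything that we use from them.

### B. Stochastic Generators and Imitation Learning

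Foster, Block and Misra [5] control the Hellinger error of maximum likelihood by the logarithm of the size of the class, or of a suitable cover. Rohatgi et al. [9] study misspecification and use the $\rho$-estimator of Baraud and Birgé [10], which is also our selection rule. Chen et al. [11] use a variance quantity as an effective sequence length for norm-bounded autoregressive linear models. Our bound applies to every class of finite pseudo-dimension, depends only logarithmically on the variance, and is tight in all parameters.

### C. Observations Pooled Across Time

Chiu, Kulkarni and Sastry [12] test whether a time-invariant hazard depends on the state. They pool the states preceding first events and compare them with those predicted by a fitted hazard. Condition (P3) below is a comparison of this kind, made with simulated events and uniformly over a class. Its analysis counts patterns on bags of points, as in multiple-instance learning [13]. Here the size of a bag is governed by $K$ instead of $T$.

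## III. PRELIMINARIES

A *context* $z$ specifies a finite binary tree. Each internal node $v$ has children $v0$ and $v1$ and carries a state $x_v\in\mathcal X$. For a generator, $z$ is the prompt and $x_v$ is the prompt followed by the bits emitted so far. The horizon $T$ is the largest depth of a tree.

A *rule* $h:\mathcal X\to[0,1]$ walks from the root to a leaf, moving from $v$ to $v1$ with probability $h(x_v)$. Let $P_h(\cdot\mid z)$ be the law of that leaf. A *trajectory* is a pair $(z,y)$ with $z\sim\mu$ and $y\sim P_h(\cdot\mid z)$. We write $v\prec y$ for the internal nodes on its path, and $a_v$ for the bit taken at $v$. Both $\mu$ and $h$ are unknown.

We assume that $h$ belongs to a known class $\mathcal H$ of pseudo-dimension at most $d$, where $d\ge1$. This means that the subgraphs $\{(x,s):s<g(x)\}$, $g\in\mathcal H$, have VC dimension at most $d$. Replacing $<$ by $\le$ does not change that dimension. We adopt the usual measurability conventions, and logarithms are natural.

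A *kernel* $Q$ assigns to each context a distribution on its leaves. Let $\mathrm{TV}(Q,Q')$ be the total variation distance averaged over $z\sim\mu$.

**Definition 1.** The *squared Hellinger distance* and the *total variance* are
$$D(Q,Q')=\mathbb E_z\Big[1-\sum_y\sqrt{Q(y\mid z)\,Q'(y\mid z)}\Big],\qquad K=\mathbb E\sum_{v\prec y}h(x_v)\big(1-h(x_v)\big).$$

The goal is to output a kernel $\hat Q$ with $D(\hat Q,P_h)\le\varepsilon$. Recall that $\sqrt D$ satisfies the triangle inequality and that $D\le\mathrm{TV}\le\sqrt{2D}$.

**Running Example:** The context is a sequence of states $x_1,\dots,x_T$, and the walk ends at the first bit equal to 1 or after $T$ steps. We call this a *first-event model*. Here
$$K\le\mathbb E\sum_{v\prec y}h(x_v)=\mathbb P(\text{an event occurs})\le1.\tag{1}$$

We now make the randomness explicit. Let $\sigma(w)=1/(1+e^{-w})$ and $\theta_g(x)=\sigma^{-1}(g(x))\in[-\infty,\infty]$. A *seed* $u$ assigns a real number $u_v$ to every internal node. Let $y_g(z,u)$ be the leaf reached by taking the bit $\mathbf 1\{u_v\le\theta_g(x_v)\}$ at each node. A *random seed* has independent coordinates with distribution function $\sigma$. For a random seed, $y_g(z,u)\sim P_g(\cdot\mid z)$.

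**Proposition 1 (Learning with visible seeds).** There is a map from sequences of triples $(z_i,u_i,y_i)_{i\le m}$ to kernels with the following property. Suppose the triples are independent, $z_i\sim\mu$, $u_i$ is a random seed, and $y_i=y_h(z_i,u_i)$. Then the output $Q$ satisfies, for every $\gamma>0$,
$$\mathbb P\big(\mathrm{TV}(Q,P_h)>\gamma\big)\le e^{2d-\gamma m/8}.$$

*Proof.* See Appendix A.

## IV. METHODS

### A. Main Algorithm

We are given $N=2n$ trajectories. The first $n$ produce candidates, and the remaining $n$ select one. We do not optimize constants. Set
$$\alpha=10^{-7}\varepsilon,\qquad L=\frac{\alpha n}{24d},\qquad M=e^L,\qquad r=\lceil670\,\alpha n\rceil.$$

For each of the first $n$ trajectories and each internal node $v$ of its tree, draw independent *proposals* $W_{v,1},W_{v,2},\dots$ with distribution function $\sigma$. At a node $v\prec y$, a proposal $w$ *fits* a rule $g$ if $\mathbf 1\{w\le\theta_g(x_v)\}=a_v$.

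If we knew $h$, we could sample the hidden seed by rejection. Let $u_v(h)$ be the first proposal that fits $h$ when $v\prec y$, and let $u_v(h)=W_{v,1}$ otherwise. Given $z$, the event $\{y_h(z,u)=y\}$ constrains each coordinate on the path separately. Hence the triples $(z,u(h),y)$ have exactly the law required in Proposition 1.

The first proposal fails at only $2K$ nodes on average. Naming those nodes directly would still cost $\log T$ bits each. We avoid this cost by using a pilot rule to identify the few proposals whose status is in doubt.

**Definition 2.** Fix a trajectory and a rule $g$. At a node $v\prec y$, write $\theta=\theta_g(x_v)$.

- The node is a *miss* if $W_{v,1}$ does not fit $g$.
- It is a *deep miss* if $a_v=0$ and $W_{v,1}<\min(\theta,0)-L$, or if $a_v=1$ and $W_{v,1}>\max(\theta,0)+L$.
- Its *band* is $[\theta-2L,\theta+2L]$, taken to be empty if $\theta$ is infinite.
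- A proposal is *safe* if it fits $g$ and lies outside the band. It is *doubtful* if it lies in the band and precedes the first safe proposal.

The trajectory is *light* for $g$ if every node on its path has a safe proposal, and the path has at most $M$ misses, no deep miss, and at most $M^5$ doubtful proposals.

For two rules, define the sets of states
$$A^-(g,g')=\{\theta_g<\min(\theta_{g'},0)-L\},\qquad A^+(g,g')=\{\theta_g>\max(\theta_{g'},0)+L\}.$$
Let $\mathcal A(g)$ consist of the sets $A^\pm(g,g')$ and $A^\pm(g',g)$ for $g'\in\mathcal H$. For $b\in\{0,1\}$, let $n_b(g,A)$ count those of the first $n$ trajectories that are light for $g$ and have a miss $v$ of $g$ with $x_v\in A$ and $a_v=b$.

**Definition 3.** A rule $g\in\mathcal H$ is *plausible* if the following hold on the first $n$ trajectories.

- **(P1)** At most $\alpha n$ trajectories are not light for $g$.
- **(P2)** The light trajectories have at most $\alpha nM^5$ doubtful proposals in total.
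- **(P3)** $n_b(g,A)\le8\,n_{1-b}(g,A)+7\alpha n$ for all $A\in\mathcal A(g)$ and $b\in\{0,1\}$.

Condition (P3) reflects a symmetry of the true rule. At a miss, the observed bit and a simulated bit disagree, and each is equally likely to be the 1.

Given a pilot $\hat g$, a trajectory that is light for it, and any $g\in\mathcal H$, define a seed $\tilde u(g)$ as follows. On the path, $\tilde u_v(g)$ is the first proposal that either is safe for $\hat g$, or is doubtful for $\hat g$ and fits $g$. Off the path, $\tilde u_v(g)=W_{v,1}$. Finally, with $0/0=0$, put
$$\psi_{Q,Q'}(z,y)=\frac{\sqrt{Q(y\mid z)}-\sqrt{Q'(y\mid z)}}{\sqrt{Q(y\mid z)}+\sqrt{Q'(y\mid z)}},\qquad \Psi(Q,Q')=\sum_{i=n+1}^{2n}\psi_{Q,Q'}(z_i,y_i).$$

> **Algorithm 1: Learning by seed reconstruction**
>
> **Data:** $2n$ trajectories, the class $\mathcal H$, and the accuracy $\varepsilon$.
>
> **Result:** A kernel $\hat Q$.
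>
> 1. Draw the proposals and choose any plausible rule $\hat g$.
> 2. Form $2r$ fixed disjoint blocks of $\lfloor n/(2r)\rfloor$ trajectories from the first $n$.
> 3. For every union $I$ of $r$ blocks whose trajectories are all light for $\hat g$, and every $g\in\mathcal H$, apply Proposition 1 to $(z_i,\tilde u_i(g),y_i)_{i\in I}$. Let $\mathcal Q$ be the set of outputs.
> 4. Return $\hat Q\in\arg\min_{Q\in\mathcal Q}\max_{Q'\in\mathcal Q}\Psi(Q',Q)$.
>
> If a step cannot be carried out, return any kernel.

*Note on the baseline method.* Maximum likelihood returns $P_g$ for some $g\in\mathcal H$, whereas Algorithm 1 may return a kernel outside the model. Section V-C shows that this freedom is necessary.

### B. Theoretical Guarantees

Below, $c$ and $C$ denote positive universal constants.

**Theorem 1 (Horizon-free learning).** Let $\varepsilon,\delta\in(0,1/2)$. For every $\mu$ and every $h\in\mathcal H$, Algorithm 1 satisfies $D(\hat Q,P_h)\le\varepsilon$ with probability at least $1-\delta$, provided that
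$$N\ge C\,\frac{d\log(2+K/\varepsilon)+\log(1/\delta)}{\varepsilon}.$$

**Theorem 2 (Optimality).** Let $d\ge1$, $K_0\ge0$ and $\varepsilon,\delta\in(0,10^{-3}]$. There is a model of pseudo-dimension at most $d$, with $K\le K_0$ for all $\mu$ and $h$, in which every learner that attains error $\varepsilon$ with probability $1-\delta$ for all $\mu$ and $h$ requires
$$N\ge c\,\frac{d\log(2+K_0/\varepsilon)+\log(1/\delta)}{\varepsilon}.$$
If $K_0\le1$, it can be taken to be a first-event model.

In imitation learning, or when measurements stop at the first event, the learner does not see the whole tree. To model this, regard $z$ as the hidden randomness of the environment. Let $d^*\ge1$ bound the dual VC dimension of the subgraphs of $\mathcal H$. One can always take $d^*<2^{d+1}$ (see [6]).

**Theorem 3 (Unknown dynamics).** Let $\varepsilon,\delta\in(0,1/2)$, and suppose the learner sees only $(x_v,a_v)_{v\prec y}$ for each trajectory. It can output a rule $\pi:\mathcal X\to[0,1]$ with $D(P_\pi,P_h)\le\varepsilon$ with probability at least $1-\delta$, provided that
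$$N\ge C\,\frac{dd^*\log(dd^*/\varepsilon)+d\log(2+K/\varepsilon)+\log(1/\delta)}{\varepsilon}.$$

*Proofs.* See Appendix B.

**Remark 1.** The algorithms do not need to know $K$. The bounds involve only the variance of the true rule, and only in expectation. Other members of $\mathcal H$ may be arbitrarily noisy.

## V. RESULTS

We apply the theorems in two settings and then compare them with the baseline.

### A. First-Event Data

By (1) and Theorems 1 and 2, the worst-case sample complexity of first-event models of unrestricted length is
$$\Theta\!\left(\frac{d\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\right).$$
Relative to deterministic labels, randomness therefore costs exactly a factor $\log(1/\varepsilon)$ on the dimension term.

Suppose the event occurs in a trajectory with probability $q>0$, and we ask for error $\varepsilon=\eta q$ with $\eta<1/2$. Then $K/\varepsilon\le1/\eta$. It suffices that the expected number $Nq$ of observed events be of order $(d\log(1/\eta)+\log(1/\delta))/\eta$, whatever the values of $q$ and $T$.

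**Running Example:** Suppose the faulty steps are determined by a concept from a class of VC dimension $k\ge1$. The annotator flags faulty and correct steps with two unknown probabilities. On $m\ge k$ points, the resulting subgraphs induce at most $(em/k)^k(m+1)^2$ patterns, so $d=O(k)$. The law of the first flag can thus be learned from $O((k\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ traces of any length.

### B. Generators with Low Entropy

Let $\mathrm{Ent}=\mathbb E[-\log P_h(y\mid z)]$. The binary entropy of $p$ is at least $2p(1-p)$, so the chain rule gives $K\le\mathrm{Ent}/2$. The logarithm of the length of an output can therefore be replaced by the logarithm of its entropy.

For example, the rules $h(x)=\sigma(\langle w,\phi(x)\rangle)$ with $w\in\mathbb R^k$ have $d\le k$. Theorem 1 applies to them with no bound on $w$ or $\phi$. Larger vocabularies can be encoded in bits. This preserves the entropy, and $d$ is then the pseudo-dimension of the conditional bit probabilities.

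### C. Comparison with the Baseline

**Proposition 2.** For every $T\ge2$ there is a first-event model with horizon $T$, $d=1$ and $K=0$ with the following property. Every learner that outputs some $P_g$ with $g\in\mathcal H$, and attains error $1/4$ with probability $1/2$ for all $\mu$ and $h$, needs $N\ge\log_2(T/2)$.

*Proof.* See Appendix C.

## VI. CONCLUSION AND FUTURE WORK

We have determined the worst-case sample complexity of learning a stochastic sequence model in terms of its one-step pseudo-dimension and its total variance. The horizon plays no further role. One formula covers deterministic generators, first-event data and fully noisy sequences.

The results are statistical and assume a well-specified model. Algorithm 1 is not computationally efficient, and an efficient version for linear logits would be useful. Under unknown dynamics we have removed the horizon, but we do not know whether the factor $d^*$ in Theorem 3 is necessary.

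## APPENDIX

### A. Preliminaries

**Proof of Proposition 1.** We combine the linear-algebraic approach of [4], [7], [8], one-inclusion prediction [14], [15], and the averaging argument of [16].

*Step 1: a density bound.* Fix inputs $\xi_i=(z_i,u_i)$ for $i\le k$. Let $F$ be any nonempty set of leaf vectors of the form $(y_g(\xi_i))_{i\le k}$ with $g\in\mathcal H$. Let $F_{-i}$ be its projection with coordinate $i$ deleted. We claim that
$$\sum_{i=1}^k\big(|F|-|F_{-i}|\big)\le d|F|.\tag{2}$$

On the leaves of a tree, let $\chi_v$ indicate that the path passes through $v$. Put $\phi_*=1$, and put $\phi_v=\chi_{v1}$ for each internal node $v$. Order these indices with $*$ first and ancestors before descendants. Since $\chi_{v0}=\chi_v-\phi_v$, induction on depth shows that $\chi_{vb}$ equals $\pm\phi_v$ plus a linear combination of earlier functions.

It follows that the products $\Phi_s(y)=\prod_i\phi_{s_i}(y_i)$ span $\mathbb R^F$. Choose a basis from them greedily in lexicographic order.

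Suppose that $I=\{i:s_i\ne*\}$ has more than $d$ elements. The state–seed pairs at the nodes $s_i$, $i\in I$, are not shattered by the sets $\{(x,w):w\le\theta_g(x)\}$. Thus some bit pattern $(b_i)_{i\in I}$ is produced by no rule, and
$$\prod_{i\in I}\chi_{s_ib_i}(y_i)=0\qquad\text{for all }y\in F.$$
Expanding this product expresses $\Phi_s$ through lexicographically earlier products, so $\Phi_s$ is not chosen. Every basis element therefore has at most $d$ indices other than $*$.

The basis elements with $s_i=*$ are linearly independent functions on $F_{-i}$, so there are at most $|F_{-i}|$ of them. At least $|F|-|F_{-i}|$ basis elements have $s_i\ne*$. Summing over $i$ proves (2).

*Step 2: prediction.* An *$i$-line* of $F$ is a maximal subset whose members agree outside coordinate $i$. A line of size $\ell\ge2$ satisfies $\ell\le2(\ell-1)$. By (2), some member of $F$ therefore shares its $i$-line with another member for at most $2d$ values of $i$.

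Start from the set of all realizable leaf vectors and repeatedly remove such a member. Break ties by a rule that depends only on the multiset of inputs. Given all labels except the $i$th, predict with the member of the corresponding line that was removed last. If the labels are not realizable, predict arbitrarily. Each realizable vector is then mispredicted in at most $2d$ coordinates.

*Step 3: confidence.* Let $f_{k-1}$ be this predictor trained on the first $k-1$ triples. Let $R_k$ be its error probability, and let $E_k$ indicate that it errs on triple $k$. All sums below run over $m/2<k\le m$.

Condition on the multiset of the first $k$ triples and on all later triples. This determines $E_{k+1},\dots,E_m$, and by exchangeability $E_k=1$ has conditional probability at most $2d/k$. Since $\sum1/k\le1$, iterated conditioning gives
$$\mathbb E\,e^{\sum E_k}\le e^{2(e-1)d}\le e^{4d}.$$
Conditioning instead on the first $k-1$ triples gives $\mathbb E[e^{-E_k}\mid\text{past}]\le e^{-R_k/2}$. Hence $\mathbb E\,e^{\sum R_k/2-\sum E_k}\le1$. By the Cauchy–Schwarz inequality, $\mathbb E\,e^{\sum R_k/4}\le e^{2d}$. The average of the $R_k$ thus exceeds $\gamma$ with probability at most $e^{2d-\gamma m/8}$.

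Let $Q(\cdot\mid z)$ be the law of $f_{k-1}(z,u)$ for a random seed $u$ and a uniform integer $k\in(m/2,m]$. Coupling through $u$ shows that $\mathrm{TV}(Q,P_h)$ is at most the average of the $R_k$. ∎

### B. Methods

For $C$ large enough, the sample size in Theorem 1 or Theorem 3 ensures that
$$M\ge3+16K/\alpha\qquad\text{and}\qquad20e^{-\alpha n/12}\le\delta.\tag{3}$$
We assume (3) in the proofs of both theorems. In particular, $L\ge1$ and $\alpha n\ge24d$.

We use Sauer's lemma in the following form. For every $\lambda\in(0,1]$, a class of VC dimension at most $d$ induces at most
$$\sum_{j\le d}\binom Sj\le\lambda^{-d}(1+\lambda)^S\le\lambda^{-d}e^{\lambda S}\tag{4}$$
patterns on $S$ points. We also need a standard symmetrization bound.

**Lemma 1.** Let $\mathcal E$ be a family of events, and let $G$ be the expected number of indicator vectors it induces on $2n$ i.i.d. samples. Let $X_E$ count the samples in $E$ among $n$ i.i.d. samples. With probability at least $1-2Ge^{-s/3}$, every $E\in\mathcal E$ satisfies
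$$X_E\le2n\mathbb P(E)+s\qquad\text{and}\qquad n\mathbb P(E)\le2X_E+s.$$

*Proof.* Let $X'_E$ be the count in an independent sample. By Jensen's inequality and symmetry, both $\mathbb E\sup_Ee^{(X_E-2n\mathbb P(E))/3}$ and $\mathbb E\sup_Ee^{(n\mathbb P(E)-2X_E)/3}$ are at most $\mathbb E\sup_Ee^{(X_E-2X'_E)/3}$.

Swap each of the $n$ pairs of samples independently with probability $1/2$. For a fixed indicator vector, each pair contributes an expected factor of $1$, $e^{-1/3}$, or $(e^{1/3}+e^{-2/3})/2<1$. Summing over indicator vectors bounds the expectation by $G$. Markov's inequality completes the proof. ∎

**Lemma 2.** The true rule $h$ is plausible with probability at least $1-18e^{-\alpha n/12}$.

*Proof.* Condition on reaching a node, and write $p=h(x_v)$ and $\theta=\theta_h(x_v)$. If $p\in\{0,1\}$, then almost surely every proposal is safe and the node contributes nothing. Otherwise a safe proposal exists almost surely, and we have three estimates.

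- A miss has probability $2p(1-p)$.
- Since $\sigma(\min(\theta,0)-L)\le e^{\min(\theta,0)}/M\le2p/M$, a deep miss with bit 0 has probability at most $2p(1-p)/M$. The same bound holds for bit 1.
- Given $a_v=1$, the expected number of doubtful proposals is
$$\frac{\sigma(\theta+2L)-\sigma(\theta-2L)}{\sigma(\theta-2L)}=(M^4-1)\big(1-\sigma(\theta+2L)\big)\le M^4(1-p).$$
Given $a_v=0$, it is at most $M^4p$ by symmetry.

Sum these estimates along the path. The expected numbers of misses, deep misses and doubtful proposals are at most $2K$, $4K/M$ and $2M^4K$, respectively. By Markov's inequality and (3),
$$\mathbb P(\text{a trajectory is not light for }h)\le8K/M\le\alpha/2.\tag{5}$$

A sum of $n$ independent $[0,1]$-valued variables with means at most $\alpha/2$ exceeds $\alpha n$ with probability at most $e^{-\alpha n/6}$. This bounds the failure probability of (P1). It also bounds that of (P2), using the number of doubtful proposals divided by $M^5$ on light trajectories and zero on the others.

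We turn to (P3). Fix a set $A$ of states. For any node $v$ with $x_v\in A$, condition on reaching $v$ without an earlier miss in $A$. A miss at $v$ with bit 0 and a miss with bit 1 then both have probability $p(1-p)$. So the first miss in $A$, if there is one, is equally likely to carry either bit.

Let $E_{A,b}$ be the event that a trajectory is light for $h$ and has a miss in $A$ with bit $b$. By this symmetry and (5),
$$\mathbb P(E_{A,b})\le\mathbb P(\text{there is a miss in }A)\le2\,\mathbb P(E_{A,1-b})+\alpha.\tag{6}$$

The family $\mathcal A(h)$ is a union of four subfamilies. Each has the form $\{B\cap\{g>f\}:g\in\mathcal H\}$ or $\{B\cap\{g<f\}:g\in\mathcal H\}$, with the set $B$ and the function $f$ fixed. For example,
$$A^-(h,g)=\{\theta_h<-L\}\cap\{g>\sigma(\theta_h+L)\}.$$
Each subfamily therefore has VC dimension at most $d$.

On $2n$ trajectories, the indicators of $E_{A,b}$ are determined by $b$ and by the restriction of $A$ to the misses of the light trajectories. Let $S$ be the number of these misses, and take $\lambda=1/(3M)$. Each trajectory contributes at most $M$ to $S$, with mean at most $2K$. Using $e^t\le1+2t$ on $[0,1]$,
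$$\mathbb E\,e^{\lambda S}\le(1+4\lambda K)^{2n}\le e^{\alpha n/6}.$$
By (4), the family of events $E_{A,b}$ has
$$G\le8(3M)^de^{\alpha n/6}\le8M^{2d}e^{\alpha n/6}=8e^{\alpha n/4}.$$

Apply Lemma 1 with $s=\alpha n$, and use (6). With probability at least $1-16e^{-\alpha n/12}$, for all $A\in\mathcal A(h)$ and both $b$,
$$n_b(h,A)\le2n\mathbb P(E_{A,b})+\alpha n\le4n\mathbb P(E_{A,1-b})+3\alpha n\le8\,n_{1-b}(h,A)+7\alpha n.\qquad∎$$

Call $g$ and $g'$ *far apart* at a state if $\theta_g<\theta_{g'}-2L$ or $\theta_{g'}<\theta_g-2L$ there. Call a trajectory *clean* for $(g,g')$ if it is light for both rules and they are not far apart at any miss of either rule.

**Lemma 3.** If $g$ and $g'$ are plausible, then all but at most $670\alpha n$ of the first $n$ trajectories are clean for $(g,g')$.

*Proof.* Suppose $\theta_g<\theta_{g'}-2L$ at some state. If $\theta_g<-L$, the state lies in $A^-(g,g')$. Otherwise it lies in $A^+(g',g)$. Hence the four sets $A^\pm(g,g')$ and $A^\pm(g',g)$ cover all states at which the rules are far apart. Each of these sets belongs to both $\mathcal A(g)$ and $\mathcal A(g')$.

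Take $A=A^-(g,g')$. We bound four counts in turn.

1. A miss of $g$ in $A$ with bit 0 has $W_{v,1}\le\theta_g<\min(\theta_{g'},0)-L$. It is a deep miss of $g'$, so its trajectory is not light for $g'$. By (P1) for $g'$, we get $n_0(g,A)\le\alpha n$.
2. By (P3) for $g$, we get $n_1(g,A)\le15\alpha n$.
3. A miss of $g'$ in $A$ with bit 1 has $W_{v,1}>\theta_{g'}>\theta_g$, so it is also a miss of $g$. By (P1) for $g$, we get $n_1(g',A)\le n_1(g,A)+\alpha n\le16\alpha n$.
4. By (P3) for $g'$, we get $n_0(g',A)\le135\alpha n$.

These counts sum to at most $167\alpha n$. The argument for $A^+(g,g')$ is the same with the bits exchanged and the comparisons reversed. The remaining two sets follow by exchanging $g$ and $g'$. At most $2\alpha n$ further trajectories fail to be light for both rules, which gives a total of $(4\cdot167+2)\alpha n$. ∎

**Lemma 4.** Let $\hat g$ be plausible. On every trajectory that is clean for $(h,\hat g)$, we have $\tilde u(h)=u(h)$. Moreover, $|\mathcal Q|\le e^{933\alpha n}$.

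*Proof.* The two seeds agree off the path, so let $v\prec y$.

Suppose first that $h$ and $\hat g$ are not far apart at $x_v$. Then $\theta_h(x_v)$ lies in the band of $\hat g$, or both logits equal the same infinity. A proposal outside the band therefore fits $h$ exactly when it fits $\hat g$. Thus $\tilde u_v(h)$ is the first proposal that fits $h$.

Suppose instead that they are far apart. By cleanliness, $W_{v,1}$ fits both rules. It is either safe or doubtful for $\hat g$, and in both cases $\tilde u_v(h)=W_{v,1}=u_v(h)$.

For the count, the seeds $\tilde u_i(g)$ depend on $g$ only through the bits $\mathbf 1\{w\le\theta_g(x_v)\}$ at the doubtful proposals of $\hat g$. By (P2) and (4) with $\lambda=M^{-5}$, there are at most $M^{5d}e^{\alpha n}\le e^{2\alpha n}$ such patterns. Since $r\le671\alpha n$, there are at most $4^r\le e^{931\alpha n}$ choices of $I$. ∎

The last lemma is the analysis of the $\rho$-estimator [10] in the special case that we need.

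**Lemma 5.** Let $\mathcal Q$ be a finite set of kernels that is independent of the last $n$ trajectories. Suppose it contains $Q^*$ with $\mathrm{TV}(Q^*,P_h)\le\gamma$. With probability at least $1-e^{-s}$, the kernel selected in Step 4 satisfies
$$D(\hat Q,P_h)\le130\gamma+128\,\frac{\log|\mathcal Q|+s}{n}.$$

*Proof.* Fix $Q\in\mathcal Q$. Write $a=\sqrt{Q^*(y\mid z)}$, $b=\sqrt{Q(y\mid z)}$, $\psi=\psi_{Q^*,Q}$ and $\Delta=D(Q^*,Q)$. When $a+b>0$,
$$a^2\psi-\frac{a^2-b^2}{4}=\frac{(a-b)^2(3a+b)}{4(a+b)}\ge\frac{(a-b)^2}{4},\qquad a^2\psi^2\le(a-b)^2.$$
Sum over $y$ and average over $z$. Under $Q^*$, this gives $\mathbb E\psi\ge\Delta/2$ and $\mathbb E\psi^2\le2\Delta$. Since $|\psi|\le1$ and $e^t\le1+t+t^2$ on $[-1,1]$, we obtain $\mathbb E\,e^{-\psi/8}\le1-\Delta/32$ under $Q^*$.

The function $e^{-\psi/8}$ has oscillation less than 1, so under $P_h$ its expectation is at most $1-\Delta/32+\gamma$. Put $\beta=\gamma n+\log|\mathcal Q|+s$. By Markov's inequality and a union bound, with probability at least $1-e^{-s}$,
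$$\Psi(Q^*,Q)\ge\tfrac n4D(Q^*,Q)-8\beta\qquad\text{for all }Q\in\mathcal Q.$$
Since $\Psi$ is antisymmetric, $\max_{Q'}\Psi(Q',Q^*)\le8\beta$. The choice of $\hat Q$ then gives $\Psi(Q^*,\hat Q)\le8\beta$, and hence $D(Q^*,\hat Q)\le64\beta/n$. Finally, $D(\hat Q,P_h)\le2D(\hat Q,Q^*)+2\gamma$. ∎

**Proof of Theorem 1.** Put $\gamma=30000\alpha$. Since $2r\le n$, a union $I$ of $r$ blocks contains $m\ge n/4$ trajectories. For each fixed $I$, Proposition 1 applies to the triples $(z_i,u_i(h),y_i)_{i\in I}$. Call its output $Q_I$. By a union bound, all these kernels satisfy $\mathrm{TV}(Q_I,P_h)\le\gamma$, except with probability
$$e^{931\alpha n}\,e^{2d-\gamma n/32}\le e^{-\alpha n}.\tag{7}$$

Suppose that they all do, and that $h$ is plausible. Step 1 then finds a pilot $\hat g$. By Lemma 3, at most $r$ trajectories are not clean for $(h,\hat g)$. Some union $I$ of $r$ blocks therefore contains only clean trajectories. By Lemma 4, the choice $(I,h)$ in Step 3 produces exactly $Q_I$, so $Q_I\in\mathcal Q$.

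Condition on the first $n$ trajectories and their proposals, and apply Lemma 5 with $s=\alpha n$. We obtain
$$D(\hat Q,P_h)\le(130\cdot30000+128\cdot934)\,\alpha<\varepsilon.$$
The total failure probability is at most $18e^{-\alpha n/12}+2e^{-\alpha n}$, which is at most $\delta$ by (3). ∎

**Proof of Theorem 2.** We give two lower bounds and take the model with the larger one.

First, trees of depth one with $\{0,1\}$-valued rules describe ordinary classification, and have $K=0$. Rounding a kernel with error $\varepsilon$ gives a classifier with error at most $\varepsilon/(1-2^{-1/2})\le4\varepsilon$. For any class of VC dimension $d$ with at least three concepts, realizable PAC learning at these accuracies requires $c(d+\log(1/\delta))/\varepsilon$ examples [17], [18].

For the second bound, put $p=192\varepsilon$ and $T=\lfloor K_0/(4p)\rfloor$. If $T<16$, then $K_0/\varepsilon$ is bounded and the first bound suffices. Assume that $T\ge16$.

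Take $d$ contexts, and let the state at step $t$ of context $z$ be $(z,t)$. Use first-event trees of horizon $T$ if $K_0\le1$, and complete trees of depth $T$ otherwise. For $j\in\{1,\dots,T\}^d$, define
$$h_j(z,t)=\begin{cases}4p,&t=j_z,\\ p,&t\ne j_z.\end{cases}$$
No two subgraph points from the same context can be shattered, so the pseudo-dimension is at most $d$. The probabilities along a path sum to at most $(T+3)p\le K_0/2$. Hence $K\le K_0$, and every step is reached with probability at least $1/2$.

Consider the event that step $t$ emits a 1 in context $z$. Its probability is at least $2p$ if $j_z=t$, and at most $p$ otherwise. Different values of $j_z$ therefore give laws at squared Hellinger distance at least $(\sqrt2-1)^2p/2\ge p/12$. Let $\hat j_z$ index the law nearest to $\hat Q(\cdot\mid z)$. If $\hat j_z\ne j_z$, the error in context $z$ is at least $p/48$.

Let $\mu$ and $j$ be uniform. In any context, the Kullback–Leibler divergence from the law under $h_j$ to the law under the constant rule $p$ is at most
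$$\mathrm{kl}(4p\,\|\,p)\le\frac{9p}{1-p}\le12p.$$
Conditioning on the other coordinates of $j$, which are independent of $j_z$, shows that the mutual information between $j_z$ and the data is at most $12pN/d$.

If $N\le d\log T/(48p)$, Fano's inequality gives $\mathbb P(\hat j_z\ne j_z)\ge1/2$ for every $z$. With probability at least $1/3$, more than a quarter of the coordinates are then wrong, and $D(\hat Q,P_{h_j})>p/192=\varepsilon$. The learner therefore needs $N>d\log T/(48p)$. Finally, $K_0/\varepsilon<768(T+1)$, so $\log T\ge c\log(2+K_0/\varepsilon)$. ∎

**Proof of Theorem 3.** Definitions 2 and 3 use only the observed paths. So does $\Psi$ when the candidates have the form $P_\pi$. It therefore suffices to replace Proposition 1. We use the compression argument of [6], applied to whole trajectories as in [3].

A seeded trajectory supplies the labeled points $((x_v,u_v),a_v)$ for $v\prec y$. Fix a map that sends each tuple of seeded trajectories to a classifier $(x,w)\mapsto\mathbf 1\{w\le\theta_g(x)\}$, with $g\in\mathcal H$, that is consistent with all their points whenever such a classifier exists.

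Pool the points of $m$ seeded trajectories generated by $h$. By the $\varepsilon$-net theorem [17], every distribution on this pool admits $O(d)$ points such that each classifier in the class consistent with them has error at most $1/4$. In particular, this holds for the output of our map on the trajectories that contain those points.

By the minimax theorem, some distribution over such outputs classifies each pooled point correctly with probability at least $3/4$. By uniform convergence for the dual class, a majority vote $f$ of $O(d^*)$ of these outputs is correct on the entire pool. This vote is determined by an ordered tuple of $\kappa=O(dd^*)$ trajectories.

Output $\pi(x)=\mathbb P(f(x,W)=1)$, where $W$ has distribution function $\sigma$. On input that is not realizable, output any rule. Coupling through the seed shows that $\mathrm{TV}(P_\pi,P_h)$ is at most the probability that $f$ mislabels some point of a fresh seeded trajectory.

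There are at most $m^\kappa$ tuples of indices. For each, at least $m-\kappa$ trajectories are independent of the corresponding vote. Hence, for $\gamma\le1$,
$$\mathbb P\big(\mathrm{TV}(P_\pi,P_h)>\gamma\big)\le m^\kappa e^{-\gamma(m-\kappa)}\le e^{\kappa(1+\log n)-\gamma m}.$$
The assumed sample size gives $\kappa(1+\log n)\le\alpha n$. With $\gamma=30000\alpha$ and $m\ge n/4$, the union bound in (7) is again at most $e^{-\alpha n}$. The rest of the proof of Theorem 1 applies unchanged. ∎

### C. Results

**Proof of Proposition 2.** The construction resembles the examples that separate proper from improper multiclass learning in [15].

Let $\mathcal X=\{1,\dots,T\}$ and $h_j(x)=\mathbf 1\{x=j\}$. A context is a subset of $\mathcal X$, listed in increasing order. Under $\mu_j$, the element $j$ is absent and every other element is present independently with probability $1/2$. For the pair $(\mu_j,h_j)$, no event ever occurs, and $D(P_{h_i},P_{h_j})=1/2$ for every $i\ne j$. The learner must therefore identify $j$.

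Let $j$ be uniform. Given $N$ trajectories, it is uniform on the set of elements that appear in none of them. That set has size $1+B$, where $B\sim\mathrm{Bin}(T-1,2^{-N})$. The probability of identifying $j$ is thus at most
$$\mathbb E\,\frac1{1+B}\le\frac{2^N}{T}.$$
This is less than $1/2$ when $N<\log_2(T/2)$. ∎
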